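\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,algorithmic}
\let\labelindent\relax
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Blocking All Cheap Cuts with Few Nodes: An Approximation Scheme on Minor-Free Graphs with Application to Secure Power Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how to protect few buses of a power network so that every stealth data attack costs at least a given threshold $\tau$. For large $\tau$ this is the relaxed connected dominating set problem of [Sou and Lu 2016]. The setting is the fully measured DC model, with attack cost counted per measurement or per remote terminal unit. On networks that exclude a fixed minor, and in particular on planar networks, local search is shown to be a polynomial time approximation scheme. The exponent of its running time does not depend on $\tau$, the degrees or the branchwidth. Protection prices of bounded ratio are allowed. Again for bounded price ratio, the theorem gives approximation schemes for Cover Small Cuts and for raising edge connectivity from $k$ to $k+1$ with $k$ part of the input, when the graph and its links together exclude a fixed minor. It also gives one for hitting all cycles shorter than a given length in a planar graph. With attack costs encoded in binary and a prescribed set of protectable buses, exact solution is NP-hard on planar networks of branchwidth at most five.
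\end{abstract}

\section{Introduction}
Power system operation rests on state estimates computed from the readings of remote terminal units (RTUs). An adversary who alters these readings consistently with the network equations is not noticed by bad data detection \cite{LRN}. D\'an and Sandberg \cite{DS} proposed to authenticate selected RTUs, and posed two design problems. The first, perfect protection, asks to rule out every stealth attack. The second asks to use a limited budget so that the cheapest remaining attack is as expensive as possible. Sou and Lu \cite{SL} showed that the first is a graph problem, the relaxed connected dominating set (RCDS) problem, known in graph theory as weakly connected domination \cite{Dunbar}. They proved it NP-hard on planar graphs and solved it by dynamic programming on planar graphs of small branchwidth. Their optimal solutions for the IEEE benchmarks protect about a third of the buses. An operator who cannot afford this faces the second problem, which has been approached with heuristics \cite{DS,KP}.

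This paper gives a polynomial time approximation scheme (PTAS) that covers both problems. Given any threshold $\tau$, it finds a set of buses, within a factor $1+\varepsilon$ of the smallest, whose protection forces every stealth attack to cost at least $\tau$. The network must exclude a fixed minor and, as in \cite{SL}, be fully measured. It need not be planar, and its degrees and branchwidth are unrestricted. Prices of bounded ratio may replace cardinality.

In graph terms, the task is to block every cut of weight below $\tau$. This contains the Cover Small Cuts problem of network design. That problem has constant factor approximations on general graphs with arbitrary prices, from $16$ in \cite{BCGI} to $4.542$ in \cite{NK}, and it is APX-hard already in the special case of tree augmentation \cite{KKL}. The closest earlier result is due to Neuwohner, Traub and Zenklusen \cite{NTZ}. They give a PTAS for covering the \emph{minimum} cuts of a $k$-edge-connected graph, for planar instances with fixed $k$ and bounded price ratio. Here the threshold may lie arbitrarily far above the minimum cut, so there may be exponentially many cuts to block, each with arbitrarily many edges. To our knowledge no PTAS was known in this setting, even for planar graphs. The version with a single source and sink is studied in \cite{GKMS}.

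The algorithm is local search. Its analysis by separators follows \cite{MR,CH}, and the idea of repairing connectivity after a swap appears in \cite{HQ,LZ}. Two things are new. First, any two solutions determine a partition of the network into blocks whose number is linear in the size of the solutions, however large the network is. Second, if the two solutions are spliced along $t$ blocks, then $O(t)$ further buses restore feasibility, whatever the value of $\tau$. The reason is that a cut of weight below $\tau$ has weight below $\tau/2$ on one side of the splice, and such half cuts are very constrained.

{\bf Outline:} Section~\ref{sec:app} describes the design problem. Section~\ref{sec:form} turns it into a cut problem, proves hardness for bounded branchwidth and states the main theorem. Section~\ref{sec:blocks} constructs the blocks. Section~\ref{sec:ls} analyzes local search. Section~\ref{sec:cons} derives the consequences. Three technical arguments are given in the appendix.

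\section{Application motivations} \label{sec:app}
The network is a connected simple graph $G=(V,E)$ with $n\ge2$ buses. Its edges are called lines, and line $uv$ has susceptance $y_{uv}>0$. The \emph{star} $N[v]$ consists of its \emph{center} $v$ and the neighbors of $v$. We use the DC model with full measurement: the RTU at each bus reports the injection there and the flows on all incident lines. A stealth attack is generated by a nonconstant vector $\theta\in\mathbb R^V$ as follows:
\begin{enumerate}[label=(A\arabic*)]
\item the flow readings of line $uv$ are altered if and only if $\theta_u\ne\theta_v$;
\item the injection reading of bus $v$ is altered if and only if $\sum_{u:\,uv\in E}y_{uv}(\theta_v-\theta_u)\ne0$.
\end{enumerate}
As in \cite{SL}, protecting $v$ forbids altering its injection and the flows on its lines. Equivalently, $\theta$ must be constant on $N[v]$. We consider two ways to count the cost of an attack:
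\begin{enumerate}[label=(C\arabic*)]
\item Altering the flow readings of line $e$ costs $a_e\ge0$, and altering the injection at $v$ costs $b_v\ge0$, where $b_v\le a_e$ for every line $e$ at $v$. Counting altered measurements is the case $a_e=2$, $b_v=1$.
\item The cost is the number of RTUs with an altered reading. In this case we put $a_e=0$ and $b_v=1$.
\end{enumerate}
Let $P\subseteq V$ be the set of protectable buses, with prices $\pi_v>0$, and let $\tau>0$. All data are rational. A set $D\subseteq P$ is a {\bf\emph{$\tau$-protection set}} if every attack that remains possible when $D$ is protected costs at least $\tau$. The {\bf\emph{graded protection problem}} asks for a $\tau$-protection set of least total price. If $P=V$, the prices are equal, and $\tau$ exceeds the cost of altering all readings, it is the RCDS problem.

\section{Problem formulation and complexity} \label{sec:form}

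\subsection{Cut formulation}
A set $S$ \emph{splits} a set $A$ if $A\cap S$ and $A\setminus S$ are both nonempty. The \emph{hyperedges} are the lines $e$, with weight $c(e)=a_e$, and the stars $N[v]$, with weight $b_v$. Every hyperedge induces a connected subgraph of $G$. Let $f(S)$ be the total weight of the hyperedges split by $S$. Like every hypergraph cut function, $f$ is symmetric and satisfies
\begin{equation} \label{eq:posi}
f(S\setminus S')+f(S'\setminus S)\le f(S)+f(S').
\end{equation}
A \emph{cut} is a nonempty proper subset of $V$. A cut $S$ is {\bf\emph{cheap}} if $f(S)<\tau$. A bus $v$ {\bf\emph{blocks}} $S$ if $S$ splits $N[v]$. The next statement adapts an argument of Hendrickx et al.\ \cite{Hen}.

\begin{proposition} \label{p:cut}
A set $D\subseteq P$ is a $\tau$-protection set if and only if every cheap cut is blocked by a member of $D$.
\end{proposition}
\begin{proof}
The indicator vector of an unblocked cut $S$ generates a possible attack of cost $f(S)$. Conversely, let $\theta$ generate a possible attack, and let $S$ be the set where $\theta$ is largest. Then $S$ is an unblocked cut, and every line split by $S$ is altered. Under (C2) this shows that the attack costs at least $f(S)$. Under (C1), consider a bus $v$ whose star is split by $S$ but whose injection is unaltered. Then $v\notin S$, and $v$ has a neighbor with larger $\theta$. Hence it also has a neighbor $u$ with smaller $\theta$. The line $uv$ is altered, is not split by $S$, and has $v$ as its higher end. Charging $b_v$ to $a_{uv}$ uses no line twice, so the attack again costs at least $f(S)$.
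\end{proof}

\begin{remark} \label{r:test}
To test $D$, add $\tau$ to $b_v$ for each $v\in D$ and check that no cut is cheap. This takes polynomial time by maximum flow \cite{Hen}. \hfill$\square$
\end{remark}

\subsection{Complexity and main result}
For perfect protection, planarity and small branchwidth give a polynomial time exact algorithm \cite{SL}. This does not extend to graded protection unless P${}={}$NP.

\begin{proposition} \label{p:hard}
Graded protection under (C1), with unit prices, costs encoded in binary and $P$ part of the input, is NP-hard on planar graphs of branchwidth at most $5$.
\end{proposition}
\begin{proof}
We reduce from Partition. Let $s_1,\dots,s_q<\tau$ be positive integers with sum $2\tau$. Put $b=0$. Take a path $\alpha_1\beta_1\cdots\alpha_q\beta_q$ with line weights $\tau$, and two buses $z,z'$. For each $i$ add paths $\alpha_ix_iu_iz$ and $\beta_ix_i'u_i'z'$, each with line weights $s_i,0,\tau$ in this order. Also join a bus $d_i$ to $\alpha_i$ and $\beta_i$ by lines of weight $0$. The protectable buses are the $\alpha_i,\beta_i,u_i,u_i'$. The graph is planar, with $z$ and $z'$ on opposite sides of the first path. Deleting $z,z'$ leaves treewidth $2$. So the treewidth is at most $4$ and the branchwidth is at most $5$.

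The cuts $\{x_i\},\{x_i'\},\{d_i\}$ are cheap. Hence a solution $D$ with at most $2q$ buses contains exactly one of $\alpha_i,u_i$ and exactly one of $\beta_i,u_i'$, and the sets $J=\{i:u_i\in D\}$ and $J'=\{i:u_i'\in D\}$ are disjoint. The cut formed by $z$, all $u_i$, and the $x_i$ with $i\in J$ is unblocked. So its weight $\sum_{i\in J}s_i$ is at least $\tau$. The same holds for $J'$, and $(J,J')$ is an equal partition.

Conversely, given an equal partition, protect $u_i,\beta_i$ for $i\in J$ and $\alpha_i,u_i'$ for $i\in J'$. Contracting the protected stars and the lines of weight $\tau$ leaves a path on three nodes with both weights $\tau$. It has no cheap cut.
\end{proof}

From now on $h\ge4$ is fixed, $G$ has no $K_h$ minor, and constants hidden in $O(\cdot)$ depend only on $h$.

\begin{theorem} \label{thm}
Let $G$ have no $K_h$ minor, let the attack cost be (C1) or (C2), and let all prices lie in $[1,\rho]$. Let $\tau>0$ and $0<\varepsilon<1$. If a $\tau$-protection set exists, Algorithm~\ref{alg} returns one whose price is at most $1+\varepsilon$ times the minimum. Its running time is $n^{O(\rho^2/\varepsilon^2)}$ times a fixed polynomial in the input length.
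\end{theorem}

\section{Block decomposition} \label{sec:blocks}

\subsection{Notations and known facts}
A \emph{separator} of a graph is a node set whose removal leaves no component with more than two thirds of the nodes. A graph is \emph{separable} if each of its subgraphs, with $N$ nodes say, has a separator of size $O(\sqrt N)$. Minors of $G$ are separable \cite{AST}. The following results are used.
\begin{enumerate}[label=(F\arabic*)]
\item There is $d=O(1)$ such that every simple minor of $G$ with $N$ nodes has at most $dN$ edges \cite{Mader}.
\item Let $g$ be a hypergraph cut function on a set $\Omega$, and let $\kappa>0$. There is a tree whose nodes are the parts of a partition of $\Omega$, such that the bipartition defined by each tree edge has $g<\kappa$, and no set with $g<\kappa$ splits a node. It arises from a Gomory--Hu tree \cite{GH,GR} by contracting the edges of value at least $\kappa$.
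\item If the intersection graph of a family of connected sets in a $K_h$-minor-free graph has $N$ edges, it has a separator of size $O(\sqrt N)$. This was stated by Lee \cite{Lee}; a corrected proof is in \cite{DRSW}.
\item Let $A$ be a node set in a separable graph. The nodes outside $A$ have $O(|A|)$ distinct nonempty neighborhoods in $A$. All but $O(|A|)$ of these nodes have $O(1)$ neighbors in $A$. Indeed, separable graphs have bounded expansion \cite{DN}, which implies both claims \cite{Gaj}.
\item For $r$ above a constant, a separable graph with $N$ nodes has node sets $Y_j$ of size at most $r$, such that each node and each edge lies within some $Y_j$, and $\sum_j|\partial Y_j|=O(N/\sqrt r)$. Here $\partial Y_j$ is the set of nodes of $Y_j$ that also lie in another of the sets \cite{Fred,HQ}.
\end{enumerate}

Stars can be large, but on average a hyperedge is split by few members of a disjoint family.

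\begin{proposition} \label{p:tame}
Let $\lambda=\max\{6,4d\}$. Let $C_1,\dots,C_p\subseteq V$ be disjoint, and let $w$ be the total weight of the hyperedges split by at least one of them. Then $\sum_if(C_i)\le\lambda w$.
\end{proposition}
\begin{proof}
A set splits $N[v]$ exactly when it splits a line at $v$. Each line is split by at most two of the $C_i$. Under (C1), $f(C_i)$ is at most three times the weight of the lines split by $C_i$, so the sum is at most $6w$. Under (C2), the split lines have exactly $w$ ends in total, so there are at most $dw$ of them by (F1). Each contributes at most $4$ to the sum.
\end{proof}

For the rest of this section and for Section~\ref{sec:exch}, fix two $\tau$-protection sets $L$ and $O$. Put $M=L\cup O$ and $m=|M|$. We assume that a cheap cut exists, so $L$ and $O$ are nonempty. The objects built below serve only the analysis and are never computed.

\subsection{Cores and crowds}
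A {\bf\emph{core}} is an inclusionwise minimal cheap cut. Cores are pairwise disjoint by (\ref{eq:posi}). They are connected, since every component of a cheap cut is cheap. A core is \emph{free} if it is disjoint from $M$. The \emph{type} of a free core is the set of its neighbors in $M$. Every type meets both $L$ and $O$.

A bus of high degree can block many cores, so cores must be grouped. If more than $2\lambda$ free cores have a given type, the union of all free cores of that type is a {\bf\emph{crowd}}. A cut is {\bf\emph{admissible}} if it splits no crowd.

Contract the free cores and apply (F4). Every $A\subseteq M$ then contains $O(|A|)$ types. Hence there are $O(m)$ crowds, and $O(m)$ free cores outside crowds. By Hall's theorem, each crowd $Q$ can be given a \emph{host} in its type so that each bus hosts $O(1)$ crowds. Choose $l_Q\in L$ and $o_Q\in O$ in the type of $Q$, one of them being the host. They may coincide.

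\begin{proposition} \label{p:crowd}
Let $X\subseteq M$ contain $l_Q$ or $o_Q$ for every crowd $Q$. If $X$ blocks all admissible cheap cuts, then it blocks all cheap cuts.
\end{proposition}
\begin{proof}
See Appendix~\ref{a:crowd}.
\end{proof}

Define $O(m)$ sets called {\bf\emph{marks}}: the crowds, the single buses of $M$, and one single bus from each free core outside the crowds. Every cheap cut contains a core, so it meets a mark. Every admissible cheap cut therefore contains a mark.

\subsection{Legs}
Only a few lines of the protected stars are needed. The proof uses the witness families of \cite{WGMV,BCGI}.

\begin{proposition} \label{p:legs}
For $D\in\{L,O\}$ there is a set of $O(m)$ lines, each with an end in $D$, such that every admissible cheap cut splits one of them.
\end{proposition}
\begin{proof}
The set of all lines with an end in $D$ has the splitting property. Let $F$ be a minimal subset that has it. A \emph{witness} for $e\in F$ is an admissible cut that splits $e$ and no other line of $F$. Choose a witness $S_e$ minimizing $f(S)$ and, subject to that, $|S|\,|V\setminus S|$. It is cheap by the minimality of $F$.

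Suppose that $S_e$ and $S_{e'}$ cross, meaning that they divide $V$ into four nonempty parts. After taking complements, $e$ is disjoint from $S_{e'}$ and $e'$ is disjoint from $S_e$. Then $S_e\setminus S_{e'}$ and $S_{e'}\setminus S_e$ are witnesses for $e$ and $e'$. Inequality (\ref{eq:posi}) holds for $f$, and for crossing sets it holds strictly for $|S|\,|V\setminus S|$. This contradicts the choice of witnesses.

So no two witnesses cross, and they have a tree representation \cite[Sec.~13.4]{Sch}. That is, the buses are placed at the nodes of a tree whose edges define exactly these $|F|$ bipartitions. The two ends of $e$ lie at the two ends of the tree edge of $S_e$. Hence every tree edge has an end holding a bus of $M$. Root the tree at such a node. Each non-leaf node with no bus of $M$ has a child with one, so there are at most $2m$ non-leaf nodes. Each leaf is an admissible cheap cut and contains a mark. Thus $|F|=O(m)$.
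\end{proof}

These lines are the {\bf\emph{$D$-legs}}. For each $D$-leg, fix an end in $D$ as its \emph{owner}. From now on the ends of all $L$-legs and $O$-legs also count as marks. There are still $O(m)$ marks.

\subsection{Blocks}
Put $\eta=1/(2\lambda)$. A set is {\bf\emph{rigid}} if no admissible cheap cut splits it. A set $U$ is {\bf\emph{thick}} if $f(U)\le4\tau$ and every set that splits $U$ splits hyperedges \emph{contained in $U$} of total weight at least $\eta\tau$. Thick sets are connected.

\begin{proposition} \label{p:blocks}
There is a partition of $V$ into $O(m)$ \emph{blocks}, designated rigid or thick and having the designated property, such that
\begin{enumerate}
\item thick blocks meet no mark;
\item each core of a crowd lies within one block;
\item each block is connected, except for at most one block per crowd, which becomes connected when the host of that crowd is added.
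\end{enumerate}
\end{proposition}
\begin{proof}
Treat each crowd as one element and apply (F2) to $f$ with $\kappa=\tau$. The tree nodes are rigid, and each leaf contains a mark. So $O(m)$ nodes contain a mark or have degree at least three. Call them \emph{major}. They are incident with $O(m)$ tree edges. The other nodes form $O(m)$ paths, which play the role of the snug paths of \cite{NTZ}.

Let $U$ be the union of the nodes of such a path. Then $f(U)<2\tau$. Since $U$ meets no mark, its nonempty subsets have $f\ge\tau$. We divide $U$ repeatedly, in the manner of \cite{BK}. A current part is divided in two whenever this can be done so that the hyperedges contained in the part and split by the division weigh less than $\eta\tau$. When there are $p$ parts, the hyperedges split by some part have weight $w\le2\tau+p\eta\tau$. Proposition~\ref{p:tame} gives
\[
p\tau\le\lambda w\le2\lambda\tau+p\tau/2 .
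\]
Hence $p\le4\lambda$ and $w\le4\tau$. The final parts are the thick blocks.

Now take the components, in $G$, of the major nodes. A hyperedge split by such a component is split by its node, because hyperedges are connected. So these hyperedges weigh $O(\tau m)$ in total. A component that meets no mark has $f\ge\tau$, and by Proposition~\ref{p:tame} there are $O(m)$ such components. Also, $O(m)$ components contain a single-bus mark. Each of these components is a rigid block.

Every remaining component meets a crowd, and so contains one of its cores. Assign the component to one such crowd. The components assigned to a crowd lie in one tree node, and each contains a neighbor of the host. Their union is one more rigid block. Finally, each core of a crowd is connected and lies in a major node, which gives 2).
\end{proof}

\subsection{Contact graph}
Each block and each bus is given a connected \emph{region}. The region of a block is the block itself, with the host added in the exceptional case of Proposition~\ref{p:blocks}. The region of a bus $v$ consists of $v$ and one core from each crowd hosted by $v$. Let $\Gamma^+$ be the graph whose nodes are the blocks and the buses, two nodes being adjacent when their regions intersect or are joined by a line. In particular:
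\begin{itemize}
\item blocks joined by a line are adjacent;
\item a bus $v$ is adjacent to every block that meets $N[v]$;
\item $l_Q$ and $o_Q$ are equal or adjacent.
\end{itemize}

\begin{proposition} \label{p:sep}
The graph $\Gamma^+$ is separable.
\end{proposition}
\begin{proof}
See Appendix~\ref{a:sep}.
\end{proof}

Apply (F4) to $\Gamma^+$, with $A$ the set of blocks. Apart from $O(m)$ \emph{large} buses, each bus is adjacent to $O(1)$ blocks. Call the latter buses \emph{small}. Among the small buses with the same set of adjacent blocks, choose one \emph{representative}. The {\bf\emph{contact graph}} $\Gamma$ is the subgraph of $\Gamma^+$ induced by the blocks, the buses of $M$, the large buses and the representatives. It is separable and has $O(m)$ nodes.

\section{Local search for graded protection} \label{sec:ls}

\subsection{Repair across a separation}
The next statement is the main step. Its bound does not involve $\tau$.

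\begin{proposition} \label{p:repair}
Let $V$ be partitioned into sets called \emph{units}, and let $V=R\cup B\cup R'$ be a partition into unions of units. Assume the following.
\begin{enumerate}[label=(R\arabic*)]
\item The units in $R$ and $R'$ are connected. The set $B$ is the disjoint union of at most $t$ units, called \emph{anchors}, and at most $t$ thick sets. The buses of these thick sets, called \emph{thick buses}, are singleton units.
\item No line joins $R$ to $R'$, and at most $t$ stars meet both.
\item $F$ is a set of lines within $R\cup B$, and $F'$ is a set of lines within $R'\cup B$. None of these lines has a thick end. Every cheap union of units splits a line of $F$ and a line of $F'$.
\end{enumerate}
Then there are $O(t)$ lines in $F\cup F'$ such that every cheap union of units splits one of them.
\end{proposition}
\begin{proof}
We may assume that a cheap union of units exists. Divide the weight of each hyperedge $e$ between the two sides by setting
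\[
\gamma(e)=\begin{cases}
c(e)&\text{if $e$ meets $R$ but not $R'$},\\
0&\text{if $e$ meets $R'$ but not $R$},\\
c(e)/2&\text{otherwise}.
\end{cases}
\]
The \emph{trace} of $e$ is $e\setminus R'$. Let $g$ be the cut function on $R\cup B$ defined by the traces with weights $\gamma$. Define $g'$ symmetrically on $R'\cup B$, with weights $c-\gamma$. Then
\begin{equation} \label{eq:half}
g(S\setminus R')+g'(S\setminus R)\le f(S).
\end{equation}

Apply (F2) to $g$ with $\kappa=\tau/2$, treating each unit as one element. While some node consists of thick buses only, merge it into a neighboring node. Call the result $T$. Every edge of $T$ has $g<\tau/2$, and every node contains a bus that is not thick. No union of units with $g<\tau/2$ separates two non-thick buses of the same node. Appendix~\ref{a:tree} shows that $T$ has $O(t)$ edges.

The lines of $F$ form a multigraph on the nodes of $T$. Select a spanning forest of it, which has $O(t)$ lines. Select lines of $F'$ in the same way using $g'$.

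Let $S$ be a cheap union of units. By (\ref{eq:half}) and symmetry, assume $g(S\setminus R')<\tau/2$. Then the non-thick buses of each node of $T$ lie on one side of $S$. Some line of $F$ is split by $S$, so it joins nodes on opposite sides. The forest path between these nodes contains a line split by $S$.
\end{proof}

\subsection{Exchange between two solutions} \label{sec:exch}

\begin{proposition} \label{p:exch}
Let $I\subseteq Y$ be node sets of $\Gamma$ such that all neighbors of $I$ lie in $Y$. Put $t=|Y\setminus I|$. Then
\[
X=(L\setminus I)\cup(O\cap Y)
\]
becomes a $\tau$-protection set when $O(t)$ buses of $M$ are added.
\end{proposition}
\begin{proof}
For each crowd $Q$, the set $X$ contains a bus $x_Q\in\{l_Q,o_Q\}$. Indeed, if $l_Q\notin X$, then $l_Q\in I$, and so $o_Q\in Y$.

A \emph{border block} is a block that lies in $Y\setminus I$ or is adjacent to a small bus in $Y\setminus I$. There are $O(t)$ border blocks. Let $R_0$ be the union of the other blocks in $I$, and $R_0'$ the union of the other blocks outside $Y$. No line joins $R_0$ to $R_0'$.

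Suppose that $N[v]$ meets both $R_0$ and $R_0'$. Then $v$ is adjacent in $\Gamma^+$ to a non-border block in $I$ and to one outside $Y$. Any node of $\Gamma$ adjacent to both blocks lies in $Y\setminus I$. If $v$ were small, this would apply to its representative, and the two blocks would be border blocks. So $v$ is large and lies in $Y\setminus I$. Hence at most $t$ stars meet both sets.

Let the units be the parts of the finest partition of $V$ that keeps together
\begin{itemize}
\item each rigid border block,
\item each leg whose owner is in $X$, and
\item each set $Q\cup\{x_Q\}$.
\end{itemize}
None of these sets meets a thick block. Every union of units is admissible if it is a cut. Conversely, every admissible cheap cut not blocked by $X$ is a union of units.

The anchors are the units that contain a rigid border block. Let $B$ be the union of the anchors and the thick border blocks, and put $R=R_0\setminus B$ and $R'=R_0'\setminus B$. Legs and the sets $Q\cup\{x_Q\}$ are connected. So a unit outside $B$ is connected and avoids all border blocks, and it lies within $R$ or within $R'$. This verifies (R1) and (R2), with $O(t)$ in place of $t$.

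Let $F$ be the set of $L$-legs whose owner is not in $X$. Their owners are in $I$, so their ends lie in blocks of $Y$, and hence outside $R'$. Let $F'$ be the set of $O$-legs whose owner is not in $X$. Their owners are outside $Y$, so their ends lie in blocks outside $I$, and hence outside $R$. Ends of legs are marks, so they are not thick. A cheap union of units splits an $L$-leg and an $O$-leg, and it splits no leg with owner in $X$. This verifies (R3).

Add to $X$ the owners of the $O(t)$ legs given by Proposition~\ref{p:repair}. The resulting set blocks every admissible cheap cut. By Proposition~\ref{p:crowd} it blocks every cheap cut.
\end{proof}

\subsection{Local search procedure}
Let $s=\lceil C\rho^2/\varepsilon^2\rceil$, where $C$ is a sufficiently large constant depending on $h$.

\begin{algorithm}[Local search] \label{alg}
\begin{algorithmic}
\STATE
\STATE set $\bar\pi_v=\lceil3\pi_v/\varepsilon\rceil$ for all $v\in P$, and set $L=P$
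\WHILE{some $\tau$-protection set $D$ satisfies $|D\triangle L|\le s$ and $\bar\pi(D)<\bar\pi(L)$}
\STATE replace $L$ by $D$
\ENDWHILE
\STATE return $L$
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm}}
If a $\tau$-protection set exists, then $P$ is one. The rounded prices are integers of size $O(\rho/\varepsilon)$, so there are $O(n\rho/\varepsilon)$ iterations. Each iteration examines $n^{O(s)}$ sets with the test of Remark~\ref{r:test}. This gives the running time.

If no cut is cheap, the output is empty. Otherwise let $L$ be the output and let $O$ be optimal for $\bar\pi$. Build $\Gamma$ from $L$ and $O$, and apply (F5). Put $t_j=|\partial Y_j|$ and $I_j=Y_j\setminus\partial Y_j$. All neighbors of $I_j$ lie in $Y_j$. So Proposition~\ref{p:exch} gives a $\tau$-protection set that differs from $L$ in at most $r+O(t_j)=O(r)$ buses. Choose $r$ as a small constant multiple of $s$, so that this number is at most $s$.

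Let $\bar\pi_{\max}$ be the largest rounded price. Since $L$ cannot be improved,
\[
\bar\pi(L\cap I_j)\le\bar\pi(O\cap Y_j)+O(t_j)\,\bar\pi_{\max}.
\]
The sets $I_j$ are disjoint, and at most $\sum_jt_j=O(m/\sqrt r)$ nodes of $\Gamma$ lie in none of them. Summing over $j$ gives
\[
\bar\pi(L)\le\bar\pi(O)+O(m/\sqrt r)\,\bar\pi_{\max}.
\]
The rounded prices have ratio at most $2\rho$, and $\bar\pi(O)\le\bar\pi(L)$. Hence $m\,\bar\pi_{\max}\le4\rho\,\bar\pi(L)$, and the last term is $O(\rho/\sqrt s)\,\bar\pi(L)$. For $C$ large enough, $\bar\pi(L)\le(1+\varepsilon/3)\,\bar\pi(O)$. Rounding loses another factor of at most $1+\varepsilon/3$, and $(1+\varepsilon/3)^2\le1+\varepsilon$. \hfill$\blacksquare$

\section{Consequences} \label{sec:cons}
The first consequence concerns the budgeted problem of \cite{DS}. The \emph{index} of $D$ is the least cost of an attack that remains possible when $D$ is protected. It is infinite if no attack remains.

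\begin{proposition} \label{p:budget}
Fix $h$ and $\varepsilon$. Given a $K_h$-minor-free network with cost (C1) or (C2) and a budget $k$, one can find in polynomial time at most $(1+\varepsilon)k$ protectable buses whose index is at least the best index attainable with $k$ protectable buses.
\end{proposition}
\begin{proof}
Scale the weights to integers, with sum $W$. Accept $\tau=0$, and accept an integer $\tau>0$ if the instance is feasible and Algorithm~\ref{alg}, with unit prices, returns at most $(1+\varepsilon)k$ buses. Every $\tau$ up to the best index is accepted. Bisection finds an accepted $\tau$ such that $\tau+1$ is rejected or $\tau=W+1$. In the first case the best index is at most $\tau$. In the second case the returned set has infinite index.
\end{proof}

\begin{remark}
The excess over the budget cannot be traded for a loss in the index. On planar graphs it is NP-hard to decide whether $k$ buses attain an infinite index \cite{SL}. \hfill$\square$
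\end{remark}

In Cover Small Cuts one is given a graph with nonnegative capacities, a threshold $\tau$, and priced node pairs called links. The goal is a cheapest set of links such that every cut of capacity below $\tau$ splits one of them.

\begin{proposition} \label{p:other}
For bounded price ratio, each of the following problems has a PTAS.
\begin{enumerate}
\item Cover Small Cuts with arbitrary capacities and threshold, if the graph together with all links excludes a fixed minor.
\item Making a $k$-edge-connected multigraph $(k+1)$-edge-connected by adding links, under the same condition, with $k$ part of the input.
\item Deleting nodes from a planar graph with nonnegative edge lengths so that no cycle is shorter than $\tau$, with $\tau$ part of the input.
\end{enumerate}
\end{proposition}
\begin{proof}
Use (C1) with $b=0$. Throughout, loops are dropped and parallel edges are merged by adding their weights.

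For 1), replace each link $uv$ by a new bus $z$, a line $uz$ of weight $\tau$ and a line $zv$ of weight $0$. Only the new buses are protectable. This creates no $K_h$ minor for $h\ge4$. A cheap cut keeps $z$ with $u$, so $z$ blocks it exactly when it splits the link. Statement 2) is the case of unit capacities and $\tau=k+1$.

For 3), treat each component separately and take its planar dual, with lengths as weights. For each original node $v$, add a protectable bus $z_v$ joined to the faces at $v$. Give one of these lines weight $\tau$ and the others weight $0$. The result is planar. Its cheap cuts correspond to the nonempty proper sets of faces whose boundary is shorter than $\tau$. The bus $z_v$ blocks such a cut exactly when $v$ is on the boundary. Every cycle is a boundary, and every boundary is a nonempty edge-disjoint union of cycles. So blocking all cheap cuts is the same as meeting all short cycles.
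\end{proof}

\section{Conclusion}
On fully measured networks that exclude a fixed minor, any attainable level of resistance to stealth attacks can be reached in polynomial time with a nearly minimum number of protected buses. Perfect protection is the highest of these levels. The result is theoretical: the constant $C$ is large, and no numerical study was carried out. The paper leaves open prices of unbounded ratio, a running time whose exponent does not depend on $\varepsilon$, and measurement sets for which the cheapest attack need not be a cut.

\appendix

\subsection{Proof of Proposition~\ref{p:crowd}} \label{a:crowd}
We first show that a cheap cut $S$ splits at most $2\lambda$ cores. For graphs this is the sparse crossing property of \cite{Ban}. Let $W_1,\dots,W_p$ be the cores split by $S$. Let $i_j$ be the weight of the hyperedges contained in $W_j$ and split by $S$, so that $\sum_ji_j\le f(S)$. Let $u_j$ be the weight of the hyperedges that are split by $W_j$ and miss $W_j\cap S$. By the minimality of $W_j$,
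\[
\tau\le f(W_j\cap S)=i_j+f(W_j)-u_j .
\]
Hence $u_j\le i_j$. The same bound holds with $W_j\setminus S$ in place of $W_j\cap S$. A hyperedge split by one of these two sets either meets both, and is then split by $S$, or is covered by one of the two bounds. So the hyperedges split by the $2p$ sets weigh at most $f(S)+2\sum_ji_j<3\tau$. Proposition~\ref{p:tame} gives $2p\tau\le3\lambda\tau$, and $p\le2\lambda$.

Now suppose that some cheap cut is not blocked by $X$. Choose such a cut $S$ splitting the fewest crowds. By assumption it splits a crowd $Q$. Let $x\in X$ be in the type of $Q$. After taking the complement of $S$ if necessary, $N[x]\cap S=\emptyset$. Every core $W$ of $Q$ meets $N[x]$, so $W\setminus S\ne\emptyset$. Therefore $f(W\setminus S)\ge f(W)$. By (\ref{eq:posi}), removing these cores from $S$ one at a time never increases $f$. Also, $S$ contains a core, which cannot be a core of $Q$. So $S\setminus Q$ is a cheap cut.

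Since $Q$ has more than $2\lambda$ cores, one of them is not split by $S$, and is thus disjoint from $S$. If $x'\in X$ is in the type of $Q$, then $N[x']$ meets this core, so $N[x']\cap S=\emptyset$. For every other $x'\in X$, the star $N[x']$ is disjoint from $Q$. Hence $X$ does not block $S\setminus Q$. This cut splits fewer crowds than $S$, a contradiction. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{p:sep}} \label{a:sep}
Each bus lies in $O(1)$ regions. These are its own region, that of its block, those of the blocks whose crowds it hosts, and at most one region that contains it through a core. The \emph{root} of a bus node is the bus itself, and the root of an exceptional block is the added host. For distinct nodes, draw an arc $x\to y$ if the root of $x$ lies in the region of $y$, or if $x$ is a bus and a core added to its region lies in the block $y$. All out-degrees are at most some integer $k=O(1)$, with $k\ge1$.

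Two regions intersect if and only if there is an arc between their nodes. Indeed, blocks are disjoint and so are cores. A common bus that is the root of neither node therefore lies in the block of one and in an added core of the other. That core lies within the block by Proposition~\ref{p:blocks}.

Consider any $N$ nodes. At most $kN$ edges among them join intersecting regions. Let $N'$ be the number of other edges among them. We bound $N'$ by sampling, as in \cite{CS}. Select each node independently with probability $p=1/(4k)$. A node \emph{survives} if it is selected and none of its out-neighbors is. Both ends of one of the $N'$ edges survive with probability at least $p^2(1-p)^{2k}\ge p^2/2$. The surviving regions are disjoint and connected, so their nodes induce a minor of $G$. Taking expectations in (F1) gives $N'p^2/2\le dpN$, that is, $N'\le8kdN$.

Thus any $N$ nodes span $O(N)$ edges. Subdivide every line of $G$, which creates no $K_h$ minor, and add to each region the new nodes adjacent to it. Then $\Gamma^+$ is the intersection graph of the enlarged regions. Applying (F3) to its induced subgraphs finishes the proof. \hfill$\blacksquare$

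\subsection{Size of the tree in Proposition~\ref{p:repair}} \label{a:tree}
We show that $T$ has $O(t)$ edges, and may assume that it has at least one. The lines of $F'$ avoid $R$. So (R3) implies that
\begin{equation} \label{eq:big}
f(C)\ge\tau\ \text{ for every cut $C\subseteq R$ that is a union of units.}
\end{equation}
A star is \emph{shared} if it meets both $R$ and $R'$. By (R2) its center lies in $B$. Among the hyperedges that meet $R$, shared stars have $\gamma=c/2$ and all others have $\gamma=c$.

The following observation is used twice. Let $U$ be the union of the nodes of a subtree with no anchor, and let $U\cap R$ split a hyperedge $e$. Then $e$ meets $R$, and one of two cases holds:
\begin{enumerate}[label=(\alph*)]
\item the trace of $e$ is split by a tree edge leaving the subtree;
\item the trace of $e$ lies within $U$ and contains a thick bus.
\end{enumerate}
To see this, suppose that the trace lies within $U$. Then $e$ has a bus in $B$ or in $R'$. In the latter case it is a shared star, whose center is in $B$. So the trace meets $U\cap B$, which consists of thick buses.

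\emph{Special nodes.} For a node $K$, let $\sigma(K)$ be the $c$-weight of the hyperedges that meet $R$, contain a thick bus, and have their trace within $K$. Each of them is split by one of the thick sets of $B$. Hence $\sum_K\sigma(K)\le4\tau t$. Call $K$ \emph{special} if it contains an anchor or an entire thick set of $B$, or if $\sigma(K)\ge\eta\tau/2$. There are at most $(2+8/\eta)t$ special nodes.

\emph{Nodes of degree one or two.} Let $K$ be a non-special node of degree $k\in\{1,2\}$. It contains a non-thick bus and no anchor, so (\ref{eq:big}) applies to $K\cap R$. Let $\mu(e)$ be the number of tree edges at $K$ that split the trace of $e$. We claim that
\begin{equation} \label{eq:key}
\sigma(K)+\sum_{e:\,e\cap R\ne\emptyset}\mu(e)\gamma(e)\le\sum_e\mu(e)\gamma(e)<\frac{k\tau}2 .
\end{equation}
The second inequality holds because tree edges have $g<\tau/2$. If $K$ has no thick bus, then $\sigma(K)=0$ and the first is clear. Otherwise some thick set of $B$ meets $K$ without lying in it, so a tree edge at $K$ splits it. The hyperedges contained in that set avoid $R$ and contribute at least $\eta\tau/2>\sigma(K)$ to the middle sum. This proves (\ref{eq:key}).

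By (\ref{eq:big}) and the observation,
\begin{equation} \label{eq:low}
\tau\le f(K\cap R)\le\sigma(K)+\sum_{e:\,e\cap K\cap R\ne\emptyset,\ \mu(e)\ge1}c(e).
\end{equation}
If $k=1$, this contradicts (\ref{eq:key}), since $c(e)\le2\gamma(e)$ for every term. So all leaves are special. If $k=2$, some term of (\ref{eq:low}) must have $c(e)>\mu(e)\gamma(e)$. That hyperedge is a shared star that meets $K\cap R$ and has $\mu(e)=1$. Charge $K$ to this star.

\emph{Counting the charges.} Since all leaves are special, $O(t)$ nodes are special or have degree at least three. The other nodes form $O(t)$ maximal paths. The tree edges that split the trace of a given star form a subtree, and a node charged to the star is a leaf of that subtree. So each path has at most two nodes charged to a given star. It remains to show that there are $O(t)$ pairs consisting of a path, with union $U$, and a shared star that meets $U\cap R$.

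Take the components in $G$ of the sets $U\cap R$, over all the paths. They are unions of units, because units in $R$ are connected. So each has $f\ge\tau$ by (\ref{eq:big}). A hyperedge split by a component is split by the corresponding set $U\cap R$. Those in case (a) weigh at most $2\tau$ per path, since $c\le2\gamma$. Those in case (b) weigh at most $4\tau t$ over all paths. By Proposition~\ref{p:tame}, there are $O(t)$ components.

Contract each component, keep the centers of the shared stars, and delete everything else. This is a minor of $G$ with $O(t)$ nodes, so it has $O(t)$ edges by (F1). If a shared star meets $U\cap R$, its center is adjacent to a component of $U\cap R$. Distinct pairs give distinct edges of the minor. Hence there are $O(t)$ pairs, and $T$ has $O(t)$ edges. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{LRN} Y.~Liu, P.~Ning, and M.~Reiter, ``False data injection attacks against state estimation in electric power grids,'' in \emph{ACM CCS}, 2009.
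\bibitem{DS} G.~D\'an and H.~Sandberg, ``Stealth attacks and protection schemes for state estimators in power systems,'' in \emph{IEEE SmartGridComm}, 2010.
\bibitem{SL} K.~C. Sou and J.~Lu, ``Relaxed connected dominating set problem with application to secure power network design,'' arXiv:1603.04996, 2016.
\bibitem{Dunbar} J.~Dunbar, J.~Grossman, J.~Hattingh, S.~Hedetniemi, and A.~McRae, ``On weakly connected domination in graphs,'' \emph{Discrete Math.}, vol.~167/168, 1997.
\bibitem{KP} T.~T. Kim and H.~V. Poor, ``Strategic protection against data injection attacks on power grids,'' \emph{IEEE Trans. Smart Grid}, vol.~2, 2011.
\bibitem{BCGI} I.~Bansal, J.~Cheriyan, L.~Grout, and S.~Ibrahimpur, ``Improved approximation algorithms by generalizing the primal-dual method beyond uncrossable functions,'' \emph{Algorithmica}, vol.~86, 2024.
\bibitem{NK} Z.~Nutov and E.~Koren, ``A 4.542-approximation for the Small Cuts Cover problem via a multi-rate primal-dual algorithm,'' arXiv:2611.22910, 2026.
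\bibitem{KKL} G.~Kortsarz, R.~Krauthgamer, and J.~R. Lee, ``Hardness of approximation for vertex-connectivity network design problems,'' \emph{SIAM J. Comput.}, vol.~33, 2004.
\bibitem{NTZ} M.~Neuwohner, V.~Traub, and R.~Zenklusen, ``Approximation schemes for planar graph connectivity problems,'' arXiv:2512.21128, 2025.
\bibitem{GKMS} N.~Gr\"uttemeier, C.~Komusiewicz, N.~Morawietz, and F.~Sommer, ``Preventing small $(s,t)$-cuts by protecting edges,'' arXiv:2107.04482, 2021.
\bibitem{MR} N.~Mustafa and S.~Ray, ``Improved results on geometric hitting set problems,'' \emph{Discrete Comput. Geom.}, vol.~44, 2010.
\bibitem{CH} T.~M. Chan and S.~Har-Peled, ``Approximation algorithms for maximum independent set of pseudo-disks,'' \emph{Discrete Comput. Geom.}, vol.~48, 2012.
\bibitem{HQ} S.~Har-Peled and K.~Quanrud, ``Approximation algorithms for polynomial-expansion and low-density graphs,'' \emph{SIAM J. Comput.}, vol.~46, 2017.
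\bibitem{LZ} H.~Le and B.~Zheng, ``Local search is a PTAS for feedback vertex set in minor-free graphs,'' arXiv:1804.06428, 2018.
\bibitem{Hen} J.~Hendrickx, K.~H. Johansson, R.~Jungers, H.~Sandberg, and K.~C. Sou, ``Efficient computations of a security index for false data attacks in power networks,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.
\bibitem{AST} N.~Alon, P.~Seymour, and R.~Thomas, ``A separator theorem for nonplanar graphs,'' \emph{J. Amer. Math. Soc.}, vol.~3, 1990.
\bibitem{Mader} W.~Mader, ``Homomorphieeigenschaften und mittlere Kantendichte von Graphen,'' \emph{Math. Ann.}, vol.~174, 1967.
\bibitem{GH} R.~Gomory and T.~C. Hu, ``Multi-terminal network flows,'' \emph{J. SIAM}, vol.~9, 1961.
\bibitem{GR} M.~Goemans and V.~S. Ramakrishnan, ``Minimizing submodular functions over families of sets,'' \emph{Combinatorica}, vol.~15, 1995.
\bibitem{Lee} J.~R. Lee, ``Separators in region intersection graphs,'' in \emph{ITCS}, 2017.
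\bibitem{DRSW} J.~Davies, P.~Rz\c{a}\.{z}ewski, J.~Spalding-Jamieson, and B.~Walczak, ``Revisiting separators in string graphs, region intersection graphs, and induced-minor-free graphs,'' arXiv:2610.23792, 2026.
\bibitem{DN} Z.~Dvo\v{r}\'ak and S.~Norin, ``Strongly sublinear separators and polynomial expansion,'' \emph{SIAM J. Discrete Math.}, vol.~30, 2016.
\bibitem{Gaj} J.~Gajarsk\'y et al., ``Kernelization using structural parameters on sparse graph classes,'' \emph{J. Comput. System Sci.}, vol.~84, 2017.
\bibitem{Fred} G.~Frederickson, ``Fast algorithms for shortest paths in planar graphs, with applications,'' \emph{SIAM J. Comput.}, vol.~16, 1987.
\bibitem{WGMV} D.~Williamson, M.~Goemans, M.~Mihail, and V.~Vazirani, ``A primal-dual approximation algorithm for generalized Steiner network problems,'' \emph{Combinatorica}, vol.~15, 1995.
\bibitem{Sch} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
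\bibitem{BK} A.~Bencz\'ur and D.~Karger, ``Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time,'' in \emph{STOC}, 1996.
\bibitem{Ban} I.~Bansal, ``A global analysis of the primal-dual method for pliable families,'' arXiv:2308.15714.
\bibitem{CS} K.~Clarkson and P.~Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete Comput. Geom.}, vol.~4, 1989.
\end{thebibliography}

\end{document}
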